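\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Qs}{Q_{\mathrm{syn}}}
\newcommand{\Qt}{Q_{\mathrm{tw}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{The cost of measuring the syndrome of a random stabilizer code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With an unrestricted decoder, uniformly random stabilizer codes achieve the
coherent information of the maximally mixed input. We determine what they
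achieve when the receiver decodes by measuring the syndrome. Before doing so he
may process all channel outputs jointly, in any way that does not depend on the
code. For a channel with $m$ input qubits and a Pauli correction after the
measurement, the threshold rate has a single-letter formula: it is the
accessible information of the channel's dense coding ensemble, minus $m$. Unless
the channel is a Hadamard channel, an arbitrary recovery operation does no
better, and an example shows that this exception is needed. The formula equals
the coherent information exactly when the channel preserves the commutation
relations of the Pauli operators, and it can give rate zero when the coherent
information exceeds $m-1$. For a receiver who does no preprocessing, we also find
the fraction of the syndrome that must be left unmeasured.
\end{abstract}

\section{Background and notation}\label{sec:intro}

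Hayden, Horodecki, Winter and Yard \cite{HHWY} proved the quantum channel coding
theorem by showing that a covariant measurement produces codes which are
decoupled from the environment. Their argument needs only a unitary 2-design, so
it applies to random stabilizer codes. They add in parentheses that the decoder,
which comes from Uhlmann's theorem, may differ from the usual one for a
stabilizer code. We ask whether it has to differ, and how much rate is lost by a
receiver who insists on measuring the syndrome.

On a Pauli channel nothing is lost \cite{BDSW,G97,H05}, and the recent strong
converse for stabilizer codes \cite{T26} concerns that case. On other channels,
syndrome decoding achieves the hashing bound of the Pauli twirl \cite{BDSW,H02}.
The effect of a syndrome measurement on coherent errors has been studied for
general stabilizer codes \cite{Beale} and for random encoding circuits
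\cite{ST26}. We know of no earlier converse for general channels that allows the
receiver to process the output before the measurement or to recover arbitrarily
after it. Allowing both leads to a familiar pair of quantities. Up to an additive
constant, the coherent information is the Holevo information of a dense coding
ensemble \cite{HHHLT}. We will find that syndrome decoding replaces it by the
accessible information of the same ensemble.

The results are stated in the rest of this section. Section~\ref{sec:1shot}
proves two one-shot bounds, and Section~\ref{sec:iid} applies them to tensor
power channels. Section~\ref{sec:compare} compares the resulting threshold with
the coherent information, and Section~\ref{sec:final} discusses what remains open.

All spaces are finite dimensional and logarithms are binary. On $\nu$ qubits we
put $D=2^\nu$ and label the Hermitian Pauli operators $W_g$ by
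$g\in G=\F_2^{2\nu}$, so that $W_gW_{g'}=(-1)^{[g,g']}W_{g'}W_g$. Orthogonal
complements in $G$ refer to this symplectic form. The maximally mixed state is
$\pi$, the standard maximally entangled state is $\ket\Phi$, and the Bell basis
is $\ket{\Phi_e}=(\one\ox W_e)\ket\Phi=(W_e^T\ox\one)\ket\Phi$. We write $\psi$
for $\ket\psi\bra\psi$, and superscripts denote marginals.

Let $\cN^{A'\to B}$ be a channel whose input consists of $m$ qubits. Its Choi
state $\rho^{AB}=(\id\ox\cN)(\Phi^{AA'})$ has a purification
$\ket\varphi^{ABE}$, and
\[
 I_c=I_c(\pi,\cN)=H(B)_\varphi-H(E)_\varphi .
\]
The channel is a \emph{Hadamard channel} if $\varphi^{AE}$ is separable. Its
\emph{dense coding ensemble} consists of the $4^m$ equiprobable states
\[
 \rho_e=(W_e^T\ox\one)\,\rho^{AB}\,(W_e^T\ox\one),\qquad e\in\F_2^{2m}.
\]
Let $H_*$ be the minimum of $H(e|y)$ over all measurements of $AB$, where $y$ is
the outcome. The minimum is attained with finitely many outcomes \cite{Davies}.
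The accessible information of the ensemble is $I_{\mathrm{acc}}=2m-H_*$, and we
define
\begin{equation}
 \Qs=I_{\mathrm{acc}}-m=m-H_* .
\end{equation}

For $n$ uses of the channel at a rate $0<Q<m$, put $\nu=mn$,
$k=\lfloor nQ\rfloor$ and $r=\nu-k$. A \emph{random stabilizer code} is given by
a uniformly random list $g_1,\dots,g_r$ of independent, pairwise commuting
elements of $G$, together with uniformly random signs $a\in\F_2^r$. It is the
range of $\Pi_a=\prod_i\frac12\big(\one+(-1)^{a_i}W_{g_i}\big)$. This is the
ensemble of \cite{HHWY} for the Clifford group and the maximally mixed input. The
sender transmits half of a state maximally entangled with the code, and the
receiver proceeds in three steps.
\begin{enumerate}
\item He applies a \emph{front end}. This is an instrument $\{\cP_f\}$ from $B^n$
to a register $C$ of $\nu$ qubits, with a classical outcome $f$ taking finitely
many values. It may depend on $\cN$, $n$ and $Q$, but not on the code.
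\item He measures the first $r-u$ generators $W_{g_i}$ on $C$, with outcome $b$.
Thus $u$ generators are left unmeasured.
\item He applies a \emph{recovery}, which is any channel from the measured
register to the code space. It may depend on the code, on $f$ and on $b$.
\end{enumerate}
We call the decoder \emph{standard} if $u=0$ and the recovery is a Pauli operator
that returns the state to the code space. The front end of a standard decoder is
still arbitrary. Some restriction on step 1 is necessary, since a front end that
knew the code could do all the decoding itself. Let $\bar F_n$ be the fidelity of
the final state with the transmitted one, averaged over the code.

\begin{theorem}[Threshold for syndrome decoding]\label{thm:main}
Let $\cN$ have $m$ input qubits, and use random stabilizer codes of rate $0<Q<m$.
\begin{enumerate}
\item[(i)] If $Q<\Qs$, there are standard decoders with $\bar F_n\to1$ whose front
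ends act on each channel output separately.
\item[(ii)] If $Q>\Qs$, there is $c>0$ such that, for all large $n$, every
standard decoder has $\bar F_n\le2^{-cn}$.
\item[(iii)] If $\cN$ is not a Hadamard channel, there is $\upsilon>0$, depending
only on $\cN$, such that (ii) holds for all decoders with $u\le\upsilon n$ and
arbitrary recovery.
\end{enumerate}
\end{theorem}

Without a front end we can locate the critical value of $u$. Suppose that $B$
also consists of $m$ qubits. Put $q(e)=\bra{\Phi_e}\rho^{AB}\ket{\Phi_e}$, and
let $\Qt=m-H(q)$ be the hashing bound of the twirled channel.

\begin{theorem}[Measuring part of the syndrome]\label{thm:partial}
Let $\cN$ map $m$ qubits to $m$ qubits, let the front end be the identity, and use
random stabilizer codes of rate $0<Q<m$.
\begin{enumerate}
\item[(i)] If $Q<\Qt$, there are standard decoders with $\bar F_n\to1$.
\item[(ii)] If $Q>\Qt$ and $\limsup u/n<H(E)_\varphi$, then $\bar F_n\to0$ for all
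recoveries.
\item[(iii)] If $Q<I_c$ and $\liminf u/n>H(E)_\varphi$, there are recoveries with
$\bar F_n\to1$.
\end{enumerate}
\end{theorem}

Since $H(E)_\varphi>0$ unless $\cN$ is unitary, measuring the whole syndrome of a
nonunitary channel's output reduces the threshold to $\Qt$, whatever is done
afterwards. The last theorem compares $\Qs$ with $I_c$.

\begin{theorem}[Comparison with the coherent information]\label{thm:compare}
\hfill
\begin{enumerate}
\item[(i)] We have $\Qs\le I_c$, with equality if and only if
\begin{equation}\label{eq:commute}
 \cN(W_g)\,\cN(W_{g'})=(-1)^{[g,g']}\,\cN(W_{g'})\,\cN(W_g)
 \qquad\text{for all }g,g'\in\F_2^{2m}.
\end{equation}
\item[(ii)] For every $m$ there is a channel on $m$ qubits, not a Hadamard
channel, with $I_c>m-1$ and $\Qs\le0$.
\item[(iii)] There is a Hadamard channel on three qubits with $\max(1,\Qs)<I_c$
for which, at every rate $1<Q<I_c$, decoders with $u=0$ and unitary recovery
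achieve $\bar F_n\to1$. Hence the hypothesis of Theorem~\ref{thm:main}(iii)
cannot be removed.
\end{enumerate}
\end{theorem}

Accessible information enters through the next lemma, which is a form of the
correspondence between teleportation and dense coding \cite{Werner}. Given a
front end, define
\[
 \chi_f=(\id\ox\cP_f)(\rho^{\ox n}),\qquad
 p(f,e)=\bra{\Phi_e}\chi_f\ket{\Phi_e},\qquad p(f)=\Tr\chi_f .
\]
For $e=(e_1,\dots,e_n)\in G$ write $\rho_e=\rho_{e_1}\ox\cdots\ox\rho_{e_n}$.

\begin{lemma}[Front ends are measurements]\label{lem:front}
For every front end there is a POVM $\{M_{f,e'}\}$ on $A^nB^n$ with
$\Tr\rho_eM_{f,e'}=p(f,e+e')$. Conversely, for $n=1$ and every POVM $\{M_f\}$ on
$AB$, there is a front end with $p(f,e)=4^{-m}\Tr\rho_eM_f$.
\end{lemma}
\noindent\textbf{Proof:} See Appendix.

\section{One-shot version}\label{sec:1shot}

In this section $A$ and $C$ each consist of $\nu\ge2$ qubits. Let $S$ be the span
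of $g_1,\dots,g_r$ and $S_1$ the span of the first $r-u$ of them. Let $\Pi'_b$ be
the projection for the receiver's outcome $b$.

The state transmitted with signs $a$ is
\[
 \ket{\Psi_a}=2^{r/2}(\Pi_a^T\ox\one)\ket\Phi=2^{r/2}(\one\ox\Pi_a)\ket\Phi ,
\]
and its reference system $R_a$ is the range of $\Pi_a^T$. After the channel and
the front end it becomes $2^r(\Pi_a^T\ox\one)\chi_f(\Pi_a^T\ox\one)$. For fixed
generators, the fidelity averaged over $a$ is therefore
\begin{equation}\label{eq:fid}
 \sum_f\Tr\chi_fT_f,\qquad T_f=\sum_{a,b}(\id\ox\cR_{f,a,b}^\dagger)(\Psi_a),
\end{equation}
where $\cR_{f,a,b}$ is the recovery, a channel from the range of $\Pi_b'$ to the
range of $\Pi_a$. We call an operator of the form $T_f$ a \emph{decoding test}.
Its $(a,b)$ term lies between $0$ and $\Pi_a^T\ox\Pi_b'$, and the partial trace
of that term over $A$ is $2^{-k}\Pi'_b$. So every decoding test $T$ satisfies
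\begin{equation}\label{eq:test}
 0\le T\le\one,\qquad \Tr_AT=2^{r-k}\one,\qquad \Tr T^2\le\Tr T=4^r .
\end{equation}

The same generators are measured by both parties, so the 2-design property alone
does not evaluate the averages we need. The following count takes its place.

\begin{lemma}\label{lem:count}
For $g\ne0$ we have $\Pr[g\in S^\perp]\le2^k/D$. Let
$\Gamma\subseteq S^\perp\times G$ be a set of pairs that depends on $(S,S_1)$
equivariantly under the symplectic group, and in which each $g$ has at most
$\ell$ partners $g'$. Then for distinct nonzero $g,g'$,
\[
 \Pr[(g,g')\in\Gamma]\le3\cdot2^k\ell/D^3 .
\]
\end{lemma}
\noindent\textbf{Proof:} See Appendix.

\medskip
Our first bound says that decoding can succeed only if the Bell diagonal of the
state is concentrated or the state has purity of order $2^{-u}$ at least.

\begin{theorem}[One-shot converse]\label{thm:converse}
Let $\chi\ge0$ be a fixed operator on $AC$ and put
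$p(e)=\bra{\Phi_e}\chi\ket{\Phi_e}$. For any choice of a decoding test $T$ for
each list of generators,
\begin{equation}\label{eq:oneshot}
 \E\Tr\chi T\le4^{-k}\Tr\chi+
 \Big(2^{-k}(\Tr\chi)^2+2^r\sum_ep(e)^2+3\kappa\Tr\chi^2\Big)^{1/2},
\end{equation}
where $\kappa=2^u$. For standard decoders one may take $\kappa=4^{-k}$.
\end{theorem}

\begin{proof}
Put $t(g,g')=\Tr\chi(W_g^T\ox W_{g'})$, and define $\tau(g,g')$ from $T$ in the
same way. Then $\Tr\chi T=D^{-2}\sum_{g,g'}t(g,g')\tau(g,g')$. Since
$\Phi_e=D^{-2}\sum_g(-1)^{[e,g]}W_g^T\ox W_g$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
 \sum_gt(g,0)^2=D\Tr(\chi^A)^2,\quad
 \sum_gt(g,g)^2=D^2\sum_ep(e)^2,\quad
 \sum_{g,g'}t(g,g')^2=D^2\Tr\chi^2 .
\end{equation}

The test $T$ commutes with $W_g^T\ox\one$ for $g\in S$ and with $\one\ox W_{g'}$
for $g'\in S_1$. Hence $\tau$ is supported on $\Gamma=S^\perp\times S_1^\perp$,
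for which $\ell=2^{k+u}D$. For a standard decoder, $T$ is a sum of Pauli
conjugates of the states
\[
 \Psi_a=2^rD^{-2}\sum_gW_g^T\ox\Pi_aW_g\Pi_a .
\]
Here $\Pi_aW_g\Pi_a$ vanishes unless $g\in S^\perp$, and it is then a combination
of the $W_{g'}$ with $g'\in g+S$. So we can use the smaller set
$\Gamma=\{(g,g'):g\in S^\perp,\ g'\in g+S\}$, for which $\ell=2^{-k}D$. In both
cases $\ell=2^k\kappa D$.

The terms with $g=0$ add up to $\Tr(\pi^A\ox\chi^C)T$, which equals
$4^{-k}\Tr\chi$ by (\ref{eq:test}). For the others we use
$\sum\tau^2=D^2\Tr T^2\le D^24^r$ and the Cauchy--Schwarz inequality, obtaining
\[
 \Tr\chi T\le4^{-k}\Tr\chi+
 2^{-k}\Big(\sum_{(g,g')\in\Gamma,\ g\ne0}t(g,g')^2\Big)^{1/2}.
\]
Split the last sum into the cases $g'=0$, $g'=g$ and $g'\notin\{0,g\}$. By
Lemma~\ref{lem:count} and (\ref{eq:parseval}), its expectation is at most
\[
 \frac{2^k}{D}\Big(D\Tr(\chi^A)^2+D^2\sum_ep(e)^2\Big)+3\cdot4^k\kappa\Tr\chi^2 .
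\]
Now use the concavity of the square root, $\Tr(\chi^A)^2\le(\Tr\chi)^2$ and
$D=2^{r+k}$.
\end{proof}

The second bound extends the one-shot decoupling theorem of \cite{HHWY}. For a
vector $\ket\psi^{ACE}$ put $\ket{\psi_{ab}}=(\Pi_a^T\ox\Pi_b')\ket\psi$ and
\[
 \Delta(\psi)=\sum_{a,b}\big\|\psi_{ab}^{R_aE}-\pi^{R_a}\ox\psi_{ab}^E\big\|_1 .
\]

\begin{theorem}[One-shot decoupling with a measured syndrome]\label{thm:decouple}
If $\|\psi\|\le1$, then
\begin{equation}\label{eq:decouple}
 \E\,\Delta(\psi)\le\sqrt{2^k|E|\Tr(\psi^C)^2+3\cdot2^{-u}|E|}\;.
\end{equation}
\end{theorem}

The first term under the root is the one found in \cite{HHWY}. The second is the
price of the receiver's measurement.

\begin{proof}
Write $\psi=D^{-2}\sum_{g,g'}W_g^T\ox W_{g'}\ox X_{g,g'}$ with $X_{g,g'}$ acting
on $E$. We have $\Delta(\psi)=\sum_b\|\Theta_b\|_1$, where
$\Theta_b=\sum_a(\psi_{ab}^{R_aE}-\pi^{R_a}\ox\psi_{ab}^E)$ is an operator on $AE$.

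Projecting with $\Pi_a^T$ and summing over $a$ keeps the terms with
$g\in S^\perp$. Subtracting $\pi^{R_a}\ox\psi^E_{ab}$ then removes those with
$g\in S$. Finally, $\Tr\Pi'_bW_{g'}$ vanishes unless $g'\in S_1$, when it equals
$2^{k+u}s_b(g')$ with a sign $s_b(g')$. Therefore
\[
 \Theta_b=\frac{2^{k+u}}{D^2}\sum_{(g,g')\in\Gamma}s_b(g')\,W_g^T\ox X_{g,g'},
 \qquad\Gamma=(S^\perp\setminus S)\times S_1 .
\]
For different $g'$ the functions $b\mapsto s_b(g')$ are orthogonal. There are
$2^{r-u}$ values of $b$, and $2^{r-u}2^{k+u}=D$, so
\[
 \Delta(\psi)^2\le2^{r-u}D|E|\sum_b\|\Theta_b\|_2^2
 =|E|\sum_{(g,g')\in\Gamma}\|X_{g,g'}\|_2^2 .
\]
No pair in $\Gamma$ has $g=0$ or $g=g'$. Moreover
\[
 \sum_g\|X_{g,0}\|_2^2=D\Tr(\psi^{AE})^2=D\Tr(\psi^C)^2,\qquad
 \sum_{g,g'}\|X_{g,g'}\|_2^2\le D^2 .
\]
Lemma~\ref{lem:count} with $\ell=2^{r-u}$ now bounds $\E\,\Delta(\psi)^2$ by the
expression under the root in (\ref{eq:decouple}).
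\end{proof}

\section{Application to memoryless channels}\label{sec:iid}

A front end that acts jointly on all outputs destroys the tensor power structure,
so typicality does not control the terms of (\ref{eq:oneshot}). We use two lemmas
instead. The first is an exponential version of the additivity of accessible
information \cite{DLT}.

\begin{lemma}\label{lem:tail}
For every $\beta<H_*$ there is $c>0$ such that, for all $n$ and all front ends,
the pairs $(f,e)$ with $p(e|f)>2^{-n\beta}$ have total probability at most
$2^{-cn}$.
\end{lemma}
\noindent\textbf{Proof:} See Appendix.

\begin{lemma}\label{lem:purity}
If $\cN$ is not a Hadamard channel, there is $\upsilon>0$ such that, for all $n$
and all front ends, $\sum_f\|\chi_f\|_2\le2\cdot2^{-\upsilon n}$.
\end{lemma}
\noindent\textbf{Proof:} See Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is the hashing argument of \cite{BDSW} with side information. Take an
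optimal measurement of the dense coding ensemble, and apply the front end that
Lemma~\ref{lem:front} associates with it to each output. Then $(f,e)$ consists of
$n$ independent pairs, each with conditional entropy $H_*$.

Choose $H_*<\beta<m-Q$. Given $f$ and $s=a+b$, let $\hat e(f,s)$ be a most likely
error among those with syndrome $([e,g_i])_i=s$, and let the recovery be
$W_{\hat e(f,s)}$. Because $\sum_a\Psi_a=\sum_{g\in S}\Phi_g\ge\Phi$, we have
$T_f\ge\sum_s\Phi_{\hat e(f,s)}$. By (\ref{eq:fid}), the fidelity is thus at least
the probability that $\hat e=e$. For each $f$, at most $2^{n\beta}$ errors have
$p(e'|f)\ge2^{-n\beta}$. By Lemma~\ref{lem:count}, any given $e'\ne e$ shares the
syndrome of $e$ with probability at most $2^{-r}$. Hence
\[
 1-\bar F_n\le\Pr\big[p(e|f)<2^{-n\beta}\big]+2^{n\beta-r},
\]
and both terms tend to zero.

For (ii) and (iii), choose $m-Q<\beta<H_*$. Let $L_f$ project onto the Bell states
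with $p(e|f)\le2^{-n\beta}$, and put $\chi_f'=L_f\chi_fL_f$. These operators do
not depend on the code. We have
\begin{equation}\label{eq:pinch}
 \chi_f\le2\chi'_f+2(\one-L_f)\chi_f(\one-L_f).
\end{equation}
By Lemma~\ref{lem:tail}, the last terms have total trace at most
$2\cdot2^{-c'n}$ for some $c'>0$. Also $\Tr\chi_f'\le p(f)$ and
$\|\chi_f'\|_2\le\|\chi_f\|_2$, and the squares of the Bell diagonal entries of
$\chi_f'$ sum to at most $2^{-n\beta}p(f)^2$. Applying
Theorem~\ref{thm:converse} to each $\chi'_f$ gives
\[
 \tfrac12\bar F_n\le2^{-c'n}+4^{-k}+2^{-k/2}+2^{(r-n\beta)/2}
 +\sqrt{3\kappa}\,\sum_f\|\chi_f\|_2 .
\]
The first four terms are exponentially small. For a standard decoder the fifth is
at most $\sqrt3\,2^{-k}$, which proves (ii). Under the hypotheses of (iii), with
$\upsilon$ from Lemma~\ref{lem:purity}, it is at most
$2\sqrt3\,2^{-\upsilon n/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
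Part (i) is the hashing argument above with $p=q^{\ox n}$.

For (ii), choose $\delta>0$ such that $m-Q<H(q)-\delta$ and
$\limsup u/n<H(E)-\delta$. Let $\chi$ be the spectral part of $\rho^{\ox n}$ with
eigenvalues at most $2^{-n(H(E)-\delta)}$. Let $L$ project onto the Bell states
with $q^{\ox n}(e)\le2^{-n(H(q)-\delta)}$. Then $\chi\le\rho^{\ox n}$, and as in
(\ref{eq:pinch}),
\[
 \bar F_n\le\Tr(\rho^{\ox n}-\chi)+2\Tr(\one-L)\rho^{\ox n}+2\,\E\Tr(L\chi L)T .
\]
The first two terms tend to zero by the law of large numbers, since
$H(\rho^{AB})=H(E)$. The operator $L\chi L$ has purity at most
$2^{-n(H(E)-\delta)}$, and the squares of its Bell diagonal entries sum to at most
$2^{-n(H(q)-\delta)}$. So the third term tends to zero by
Theorem~\ref{thm:converse}.

For (iii) we use the decoupling criterion \cite[Section 1]{HHWY}: if a pure state
of $RCE$ has $RE$ marginal within trace norm $\epsilon$ of $\pi^R\ox\sigma^E$ for
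some state $\sigma$, then a channel acting on $C$ produces a prescribed maximally
entangled state with $R$ with fidelity at least $1-\epsilon$. Applying this for
each $(a,b)$ gives recoveries with $\bar F_n\ge1-\E\,\Delta(\varphi^{\ox n})$.

Let $\ket\psi$ be the projection of $\ket\varphi^{\ox n}$ onto the
$\delta$-typical subspaces of $B^n$ and $E^n$. Then
$\|\varphi^{\ox n}-\psi\|_1\to0$, the support of $\psi^{E^n}$ has dimension at
most $2^{n(H(E)+\delta)}$, and $\Tr(\psi^{B^n})^2\le2^{-n(H(B)-\delta)}$.
Monotonicity of the trace norm gives
$\Delta(\varphi^{\ox n})\le\Delta(\psi)+2\|\varphi^{\ox n}-\psi\|_1$. By
Theorem~\ref{thm:decouple},
\[
 \E\,\Delta(\psi)\le\sqrt{2^{n(Q-I_c+2\delta)}+3\cdot2^{n(H(E)+\delta)-u}},
\]
which tends to zero for small $\delta$.
\end{proof}

\section{Comparison with the coherent information}\label{sec:compare}

\begin{proof}[Proof of Theorem~\ref{thm:compare}(i)]
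The average state of the dense coding ensemble is $\pi^A\ox\rho^B$, so its Holevo
information is $m+I_c$. Holevo's theorem states that the accessible information is
at most the Holevo information, with equality if and only if the states of the
ensemble commute \cite{Holevo,Ruskai}. Now
\[
 \rho_e=4^{-m}\sum_g(-1)^{[e,g]}\,W_g^T\ox\cN(W_g).
\]
Thus the $\rho_e$ have the same linear span as the operators $W_g^T\ox\cN(W_g)$,
and these commute exactly when (\ref{eq:commute}) holds.
\end{proof}

For example, consider a channel from one qubit to one qubit that satisfies
(\ref{eq:commute}). If it is not unital, then all its outputs commute with the
nondegenerate operator $\cN(\one)$, so they commute with each other and
$I_c\le0$. If it is unital, then $\cN(X)$, $\cN(Y)$ and $\cN(Z)$ have orthogonal
Bloch vectors, which a rotation aligns with the axes. Therefore a qubit channel
with $I_c>0$ has $\Qs=I_c$ if and only if it is a Pauli channel followed by a
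unitary.

\begin{proof}[Proof of Theorem~\ref{thm:compare}(ii)]
The idea is that of locking with two unbiased bases \cite{lock}. Let
$V=\big(\frac12(\one-iX-iY-iZ)\big)^{\ox m}$. This is a unitary whose Pauli
coefficients all have modulus $2^{-m}$. Put
$\cN_0(\sigma)=\frac12(\sigma+V\sigma V^\dagger)$. This channel is unital, and its
Choi state is an even mixture of two nonorthogonal pure states. Hence
$I_c(\pi,\cN_0)>m-1$.

The ensemble is $\rho_e=\frac12\Phi_e+\frac12(\one\ox V)\Phi_e(\one\ox V^\dagger)$.
To bound $H_*$ it suffices to consider POVMs with rank-one elements. After an
outcome proportional to $\ket\xi\bra\xi$, the law of $e$ is $\frac12(q_1+q_2)$,
where $q_1$ and $q_2$ are the distributions of $\ket\xi$ in the bases
$\{\ket{\Phi_e}\}$ and $\{(\one\ox V)\ket{\Phi_e}\}$. All overlaps between these
bases have modulus $2^{-m}$, so the Maassen--Uffink relation \cite{MU} gives
$H(q_1)+H(q_2)\ge2m$. By concavity $H_*\ge m$, that is, $\Qs\le0$.

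Let $\cN$ be $\cN_0$ followed by weak depolarizing noise on the $m$ qubits. This
cannot increase $\Qs$, and it keeps $I_c>m-1$ by continuity. Now $\rho^{AB}$ has
full rank, so $\varphi^{AE}$ has rank $2^m$ while $\varphi^E$ has rank $4^m$. A
state whose rank is smaller than that of one of its marginals is entangled
\cite{HSTT}, so $\cN$ is not a Hadamard channel.
\end{proof}

On a Hadamard channel the front end can make each $\chi_f$ pure, and then
(\ref{eq:oneshot}) gives no information about general recoveries. The next proof
shows that the receiver can sometimes exploit this. He arranges that the operator
left by the syndrome measurement is a real combination of many anticommuting
operators, which makes it nearly proportional to a unitary.

\begin{proof}[Proof of Theorem~\ref{thm:compare}(iii)]
Let $\cN$ leave its first qubit alone and act on the other two by
$\sigma\mapsto P\sigma P+(\one-P)\sigma(\one-P)$, where $P=\ket{11}\bra{11}$. The
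environment is classical, so $\cN$ is a Hadamard channel. With $h_2$ the binary
entropy, $I_c=3-h_2(1/4)>1$. On the two noisy qubits, $X\ox\one$ and $\one\ox X$
are sent to $\ket{00}\bra{10}+\ket{10}\bra{00}$ and
$\ket{00}\bra{01}+\ket{01}\bra{00}$. These do not commute, so $\Qs<I_c$ by
part (i).

The front end first measures $P$ on every output. Its outcome $f$ confines the
$2n$ noisy qubits to the basis states in a set $\Omega_f\subseteq\F_2^{2n}$, and
$p(f)=|\Omega_f|/4^n$. It then applies the unitary
\[
 U=J^{-1/2}\sum_{j=1}^{J}\gamma_j\ox\sum_{x\in\F_2^{2n}}
 \varepsilon_j(x)\ket x\bra x,\qquad J=2n .
\]
Here the $\gamma_j$ are pairwise anticommuting Pauli operators on the $n$
noiseless qubits, and the $\varepsilon_j(x)$ are independent uniform signs. The
signs are independent of the code, so some fixed choice does as well as the
average.

For given $f$, the channel and the front end together have the single Kraus
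operator $K=U(\one\ox\sum_{x\in\Omega_f}\ket x\bra x)$. Let $K_s$ be the part of
the Pauli expansion of $K$ with syndrome $s$, so that
$\Pi_{a+s}K\Pi_a=K_s\Pi_a$. The recovery undoes the unitary factor in the polar
decomposition of this map. The contribution of $(f,s)$ to the fidelity, averaged
over $a$, is then
\begin{equation}\label{eq:polar}
 2^{-r}\sum_a\big(2^{-k}\|K_s\Pi_a\|_1\big)^2\ge\big(\|K_s\|_1/D\big)^2 ,
\end{equation}
by convexity and the triangle inequality.

Let $\xi(g)\in\F_2^{2n}$ be the $X$ part of $g$ on the noisy qubits. We have
$K_s=2^{-r}\sum_{g\in S}\pm W_gKW_g$, and therefore
\[
 K_s=2^{-r}J^{-1/2}\sum_j\gamma_j\ox\sum_xw_j(x)\ket x\bra x,\qquad
 w_j(x)=\sum_{g\in S:\ x+\xi(g)\in\Omega_f}\pm\,\varepsilon_j(x+\xi(g)),
\]
where the signs $\pm$ do not depend on $\varepsilon$. The $w_j(x)$ are real and
the $\gamma_j$ anticommute. Hence $\|K_s\|_1/D=2^{-r}\E_x\sqrt{Y(x)}$, where $x$
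is uniform and $Y(x)=J^{-1}\sum_jw_j(x)^2$.

Each nonzero $g$ lies in $S$ with probability at most $2^r/D^2$. So $\xi$ fails to
be injective on $S$ with probability at most $2^{r-2n}$, which tends to zero
because $Q>1$. Condition on injectivity. Then $\xi(S)$ is a uniformly random
$r$-dimensional subspace, by invariance under CNOT circuits on the noisy qubits.
Given $x$ and $S$, the $w_j(x)$ are independent, and each is a sum of
$N=|\Omega_f\cap(x+\xi(S))|$ independent signs. Thus $Y$ has conditional mean $N$
and conditional second moment at most $(1+2/J)N^2$.

Put $\mu_f=2^rp(f)$. A given nonzero vector lies in $\xi(S)$ with probability at
most $2^r/4^n$, so $\E N=\mu_f$ and $\E N^2\le\mu_f(1+\mu_f)$. H\"older's
inequality now gives
\[
 \big(\E\sqrt Y\big)^2\ge\frac{(\E Y)^3}{\E Y^2}
 \ge\frac{\mu_f^2}{(1+2/J)(1+\mu_f)} .
\]
Summing (\ref{eq:polar}) over $f$ and the $2^r$ syndromes, and using Jensen's
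inequality, we obtain
\[
 \bar F_n\ge\frac{1-2^{r-2n}}{1+1/n}\sum_fp(f)\,\frac{\mu_f}{1+\mu_f}\,.
\]
Finally, $\frac1n\log\mu_f$ converges in probability to $3-Q-h_2(1/4)=I_c-Q>0$.
So $\bar F_n\to1$.
\end{proof}

\section{Final remarks}\label{sec:final}

The decoder supplied by decoupling cannot in general be replaced by a standard
one. When $I_c>0$, standard decoding of random stabilizer codes reaches $I_c$ only
on channels that satisfy (\ref{eq:commute}). Outside the Hadamard class, passing
$\Qs$ by any margin requires leaving at least $\upsilon n$ generators unmeasured,
with $\upsilon$ independent of the margin. Because the bounds in
Theorem~\ref{thm:main} are exponential, a union bound extends them to a receiver
who sees the code and then picks his front end from a fixed list of $2^{o(n)}$.

Amplitude damping illustrates the size of the effect. For damping probability
$0.1$ one finds $\Qt\approx0.656$, $I_c\approx0.706$ and $H(E)\approx0.286$. A
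random code of rate $0.7$ has $0.3n$ generators and can be decoded. By
Theorem~\ref{thm:partial}, a receiver without a front end can afford to measure
only about $0.014n$ of them. The channel is neither unital nor Hadamard, so
Theorems~\ref{thm:main} and~\ref{thm:compare} show that no front end lets a
receiver who measures the whole syndrome reach $I_c$.

Our converses concern the uniform ensemble. They do not limit specially designed
stabilizer codes, which can exceed the hashing bound even on Pauli channels
\cite{DSS}. They do apply to a random outer code concatenated with any fixed inner
code on qubits, by taking $\cN$ to be the inner encoding followed by the
corresponding number of channel uses.

Two questions are left open. We have not determined the threshold for arbitrary
recoveries on a general Hadamard channel, and Theorem~\ref{thm:compare}(iii) shows
that it is not always $\Qs$. We also do not know whether a decoder built from
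adaptive Pauli measurements, all of which may depend on the code, can take a
random stabilizer code beyond $\Qs$.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:front}]
Given a front end, put $M_{f,e'}=(\id\ox\cP_f^\dagger)(\Phi_{e'})$. These
operators form a POVM. Conjugation by $W_e^T\ox\one$ commutes with $\id\ox\cP_f$
and sends $\Phi_{e'}$ to $\Phi_{e+e'}$. Hence $\Tr\rho_eM_{f,e'}=p(f,e+e')$.

Conversely, put $d=2^m$ and define the completely positive map $\cP_f^\dagger$ by
its Choi operator, $(\id\ox\cP_f^\dagger)(\Phi)=M_f/d^2$. Tracing out $A$ and
summing over $f$ gives $\sum_f\cP_f^\dagger(\one)=\one$, so $\{\cP_f\}$ is an
instrument. For this instrument,
$p(f,e)=\Tr\rho\,(\id\ox\cP_f^\dagger)(\Phi_e)=d^{-2}\Tr\rho_eM_f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The law of $(S,S_1)$ is invariant under the symplectic group, which is transitive
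on nonzero vectors. So
\[
 \Pr[g\in S^\perp]=\frac{2^kD-1}{D^2-1}\le\frac{2^k}{D}.
\]
Condition on $g\in S^\perp$. By Witt's theorem, the stabilizer of $g$ has two
orbits on $G\setminus\{0,g\}$. They consist of the $D^2/2$ vectors that
anticommute with $g$ and the $D^2/2-2$ vectors that commute with it. All members
of an orbit are equally likely to be partners of $g$, and there are at most $\ell$
partners. The conditional probability is therefore at most $\ell/(D^2/2-2)$. This
is at most $3\ell/D^2$ because $D\ge4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $\alpha>1$ and $\theta=1-1/\alpha$. For $M\ge0$ on $AB$, let $v(M)$ be the
vector $(4^{-m}\Tr\rho_eM)_e$. Let $Z_\alpha$ be the supremum of
$\sum_y\|v(M_y)\|_\alpha$ over POVMs on $AB$.

We first estimate $Z_\alpha$. A probability vector $w$ satisfies
$\|w\|_\alpha=2^{-\theta H_\alpha(w)}$, where $H_\alpha$ is the R\'enyi entropy.
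By Dini's theorem, $H_\alpha\to H$ uniformly on the simplex as
$\alpha\downarrow1$. Since $0\le H_\alpha\le2m$, expanding the exponential gives
\[
 Z_\alpha\le1-\theta\,(H_*-o(1))\ln2+O(\theta^2).
\]
Fix $\beta<\beta'<H_*$, and then $\alpha$ so close to $1$ that
$Z_\alpha\le2^{-\theta\beta'}$.

Next we use the duality for state discrimination \cite{YKL}: for finitely many
positive operators $\sigma_l$, the maximum of $\sum_l\Tr\sigma_lM_l$ over POVMs
equals the minimum of $\Tr\Xi$ over operators $\Xi$ with $\Xi\ge\sigma_l$ for all
$l$. Consider the operators $4^{-m}\sum_ez_e\rho_e$ with $z\ge0$ and
$\|z\|_{1/\theta}\le1$. By H\"older's inequality, the maximum is at most
$Z_\alpha$ for any finite family of them. By compactness, a single $\Xi\ge0$ with
$\Tr\Xi\le Z_\alpha$ dominates them all. Maximizing over $z$, we find
\begin{equation}\label{eq:dual}
 \|v(M)\|_\alpha\le\Tr\Xi M\qquad\text{for all }M\ge0 .
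\end{equation}

Now let $M\ge0$ act on $A^nB^n$, and consider the $\alpha$-norm of
$(D^{-2}\Tr\rho_eM)_{e\in G}$. Fix $e_1,\dots,e_{n-1}$ and trace $M$ against the
corresponding states. This leaves a positive operator on the last copy, so
(\ref{eq:dual}) bounds the norm over $e_n$ by the expression with $\Xi$ in place
of $4^{-m}\rho_{e_n}$. Tracing against $\Xi$ also preserves positivity, so we can
repeat the step for the other copies. The norm is therefore at most
$\Tr\Xi^{\ox n}M$. Summing over the POVM of Lemma~\ref{lem:front} gives
\[
 \sum_fp(f)\,\|p(\cdot|f)\|_\alpha\le(\Tr\Xi)^n\le2^{-n\theta\beta'} .
\]

Let $\eta_f\le1$ be the conditional probability, given $f$, that
$p(e|f)>2^{-n\beta}$. Then
$\eta_f\le2^{n\beta(\alpha-1)}\|p(\cdot|f)\|_\alpha^\alpha$, and so
$\eta_f\le\eta_f^{1/\alpha}\le2^{n\theta\beta}\|p(\cdot|f)\|_\alpha$. Averaging
over $f$ proves the lemma with $c=\theta(\beta'-\beta)$.
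\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:purity}]
We begin with a test for entanglement of the kind used in \cite{Piani,BHLP}.
Since $\varphi^{AE}$ is entangled, it has an entanglement witness, which we expand
in a product of informationally complete POVMs on $A$ and $E$. This gives a
product measurement and a score in $[-1,1]$ whose mean is at most $0$ on separable
states and equals some $2t>0$ on $\varphi^{AE}$.

Measure all $n$ copies in this way, and let $M$ be the POVM element for a total
score of at least $nt$. A product state of $A^n$ and $E^n$ remains a product when
conditioned on earlier outcomes, so each score has nonpositive conditional mean.
With $\epsilon=\exp(-nt^2/2)$, the Azuma--Hoeffding inequality gives
$\Tr\sigma M\le\epsilon$ for every such product state $\sigma$. It also gives
$\Tr(\varphi^{AE})^{\ox n}(\one-M)\le\epsilon$.

Refining the outcomes of the front end can only increase $\sum_f\|\chi_f\|_2$. We
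may therefore assume that each $\cP_f$ has a single Kraus operator $K_f$. Put
$\ket{\varphi_f}=K_f\ket\varphi^{\ox n}$, and let $\lambda_f$ be the largest
eigenvalue of $\varphi_f^{E^n}$. Since $\chi_f$ and $\varphi_f^{E^n}$ have the same
nonzero spectrum,
\[
 \sum_f\|\chi_f\|_2\le\sum_f\sqrt{p(f)\lambda_f}\le\Big(\sum_f\lambda_f\Big)^{1/2}.
\]
Let $\ket{\zeta_f}$ be obtained from $\ket{\varphi_f}$ by projecting $E^n$ onto an
eigenvector for $\lambda_f$. Then
$\langle\zeta_f|\varphi_f\rangle=\|\zeta_f\|^2=\lambda_f$, and the $A^nE^n$
marginal of $\zeta_f$ is a product. Also
$\sum_f\varphi_f^{A^nE^n}=(\varphi^{AE})^{\ox n}$. Writing $\one=M+(\one-M)$ and
applying the Cauchy--Schwarz inequality to each part,
\[
 \sum_f\lambda_f\le\Big(\sum_f\bra{\zeta_f}M\ket{\zeta_f}\Big)^{1/2}
 +\Big(\sum_f\bra{\varphi_f}(\one-M)\ket{\varphi_f}\Big)^{1/2}\le2\sqrt\epsilon .
\]
The lemma follows with $\upsilon=t^2/(8\ln2)$.
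\end{proof}

\begin{thebibliography}{99}
\bibitem{HHWY} P.~Hayden, M.~Horodecki, A.~Winter and J.~Yard, A decoupling
approach to the quantum capacity, \emph{Open Syst. Inf. Dyn.} 15, 7 (2008).
\bibitem{BDSW} C.~H.~Bennett, D.~P.~DiVincenzo, J.~A.~Smolin and W.~K.~Wootters,
Mixed-state entanglement and quantum error correction, \emph{Phys. Rev. A} 54,
3824 (1996).
\bibitem{G97} D.~Gottesman, \emph{Stabilizer codes and quantum error correction},
PhD thesis, Caltech (1997).
\bibitem{H05} M.~Hamada, Information rates achievable with algebraic codes on
quantum discrete memoryless channels, arXiv:quant-ph/0207113.
\bibitem{T26} M.~Tomamichel, A strong converse for stabilizer codes over Pauli
channels via the blowing-up lemma, arXiv:2607.23450.
\bibitem{H02} M.~Hamada, Lower bounds on the quantum capacity and highest error
exponent of general memoryless channels, \emph{IEEE Trans. Inf. Theory} 48, 2547
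(2002).
\bibitem{Beale} S.~J.~Beale, J.~J.~Wallman, M.~Guti\'errez, K.~R.~Brown and
R.~Laflamme, Quantum error correction decoheres noise, \emph{Phys. Rev. Lett.}
121, 190501 (2018).
\bibitem{ST26} P.~Sierant and X.~Turkeshi, Theory of magic phase transitions in
encoding-decoding circuits, arXiv:2603.00235.
\bibitem{HHHLT} M.~Horodecki, P.~Horodecki, R.~Horodecki, D.~Leung and B.~Terhal,
Classical capacity of a noiseless quantum channel assisted by noisy entanglement,
\emph{Quantum Inf. Comput.} 1(3), 70 (2001).
\bibitem{Davies} E.~B.~Davies, Information and quantum measurement, \emph{IEEE
Trans. Inf. Theory} 24, 596 (1978).
\bibitem{Werner} R.~F.~Werner, All teleportation and dense coding schemes,
\emph{J. Phys. A} 34, 7081 (2001).
\bibitem{DLT} D.~P.~DiVincenzo, D.~W.~Leung and B.~M.~Terhal, Quantum data hiding,
\emph{IEEE Trans. Inf. Theory} 48, 580 (2002).
\bibitem{Holevo} A.~S.~Holevo, Bounds for the quantity of information transmitted
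by a quantum communication channel, \emph{Probl. Inf. Transm.} 9, 177 (1973).
\bibitem{Ruskai} M.~B.~Ruskai, Inequalities for quantum entropy: a review with
conditions for equality, \emph{J. Math. Phys.} 43, 4358 (2002).
\bibitem{lock} D.~P.~DiVincenzo, M.~Horodecki, D.~W.~Leung, J.~A.~Smolin and
B.~M.~Terhal, Locking classical correlations in quantum states, \emph{Phys. Rev.
Lett.} 92, 067902 (2004).
\bibitem{MU} H.~Maassen and J.~B.~M.~Uffink, Generalized entropic uncertainty
relations, \emph{Phys. Rev. Lett.} 60, 1103 (1988).
\bibitem{HSTT} P.~Horodecki, J.~A.~Smolin, B.~M.~Terhal and A.~V.~Thapliyal, Rank
two bipartite bound entangled states do not exist, \emph{Theor. Comput. Sci.} 292,
589 (2003).
\bibitem{DSS} D.~P.~DiVincenzo, P.~W.~Shor and J.~A.~Smolin, Quantum-channel
capacity of very noisy channels, \emph{Phys. Rev. A} 57, 830 (1998).
\bibitem{YKL} H.~P.~Yuen, R.~S.~Kennedy and M.~Lax, Optimum testing of multiple
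hypotheses in quantum detection theory, \emph{IEEE Trans. Inf. Theory} 21, 125
(1975).
\bibitem{Piani} M.~Piani, Relative entropy of entanglement and restricted
measurements, \emph{Phys. Rev. Lett.} 103, 160504 (2009).
\bibitem{BHLP} F.~G.~S.~L.~Brand\~ao, A.~W.~Harrow, J.~R.~Lee and Y.~Peres,
Adversarial hypothesis testing and a quantum Stein's lemma for restricted
measurements, \emph{IEEE Trans. Inf. Theory} 66, 5037 (2020).
\end{thebibliography}

\end{document}
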